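# A Short Proof for Estimating α-Rank from a Few Noisy Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Du et al. (2021) showed that the α-rank of a game with a low-rank payoff matrix can be estimated from noisy evaluations of a few strategy pairs, by completing the matrix with OptSpace. Their theorem rests on the convergence theory of OptSpace and on a combinatorial perturbation bound for Markov chains. We give a short proof that uses neither. The main step shows that sampling approximately preserves the distance from the payoff matrix to every incoherent matrix of the same rank, however far away. One directional derivative then bounds the completion error, and the flow across one cut bounds the ranking error. The proof covers all noise levels. It also needs fewer sampled pairs, and it lowers the number of interactions per pair from superexponential to polynomial in the number of strategies.

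## 1. Introduction

α-rank (Omidshafiei et al., 2019) scores $n$ strategies by the invariant distribution of a Markov chain built from their pairwise payoffs. Measuring all $n^2$ payoffs is costly. Du et al. (2021) therefore sample $m$ pairs, play each pair $K$ times, and fill in the table with OptSpace. Their main result, Theorem 2, gives values of $m$ and $K$ for which every score is accurate to within $\epsilon$.

The work behind that theorem lies in two earlier results. The first is the guarantee for OptSpace (Keshavan et al., 2010a;b). Its proof bounds a spectral norm by separating light and heavy couples, estimates the cost and its gradient in terms of geodesic distance on Grassmann manifolds, and shows that the iterates stay in the neighbourhood where these estimates hold. The second is the perturbation analysis of α-rank by Rowland et al. (2019), which introduces the factor $\sum_i\binom ni i^n$.

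In this paper, we prove the theorem without either result. There are three steps.

1. We split the completion error into three pieces and obtain an isometry that holds at every distance from the truth. A small cost then implies a small error, so the iterates need not be tracked.
2. We differentiate the cost at the output in one explicit direction. This replaces the geodesic estimates.
3. We compare the two Markov chains across a single cut.

The guarantee of Keshavan et al. (2010b) also requires the noise to be small compared with the least nonzero singular value. The theorem of Du et al. has no such hypothesis, so a full proof must treat large noise as well. Our isometry settles that case in one line.

Beyond linear algebra, we quote only Hoeffding's inequality, the matrix Chernoff inequality, the standard net bound for operator norms, and the stationarity of limit points of gradient descent.

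## 2. Related work

**Noisy payoffs** Rowland et al. (2019) bound the number of interactions needed when every pair is evaluated, and Du et al. (2021) extend this to sampled pairs. Our Proposition 1 is a perturbation bound of the classical Doeblin type (see Seneta, 1988), specialised to α-rank.

**Low-rank completion** We keep the overall plan of Keshavan et al. (2010a;b): start spectrally, rescale long rows, and note that moving toward the truth does not increase the penalty. Related arguments for factorised objectives appear in Sun & Luo (2016) and Ge et al. (2017). Recent work reaches optimal or nearly optimal sample sizes for nuclear norm minimisation (Hariri, 2026; Yan et al., 2026) and for other nonconvex methods (e.g., Cai et al., 2026). These results concern estimators other than OptSpace.

**Isometries for sampled entries** The closest result to our Lemma 2 is due to Zilber & Nadler (2022, Theorem 3.9 and Corollary 3.10). They prove a uniform isometry for differences of incoherent matrices in a neighbourhood of the target. Our version needs no closeness and does not involve the condition number. Its ingredient (9) is known; see Bhojanapalli & Jain (2014), Li et al. (2016) and Chen & Li (2019). Lemma 5 and its comparison proof are due to Bandeira & van Handel (2016). We include a proof for completeness.

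## 3. Methodology

### 3.1. Preliminaries

**Games and α-rank** Fix $n\ge2$, $\alpha>0$ and an integer $p\ge1$, and put $\eta=1/(n-1)$. An interaction of strategies $i$ and $j$ returns a payoff in $[-M_{\max},M_{\max}]$ with mean $M_{ij}$. Let

$$f(x)=\Big(\sum_{k=0}^{p-1}e^{-k\alpha x}\Big)^{-1},$$

which equals $(1-e^{-\alpha x})/(1-e^{-\alpha px})$ for $x\ne0$ and $1/p$ for $x=0$. The α-rank $\pi(M)$ is the invariant distribution of the Markov chain with transition probabilities

$$T_{ij}=\eta f(M_{ji}-M_{ij})\qquad(i\neq j).$$

As in Du et al., set

$$L=2\alpha e^{2\alpha M_{\max}},\qquad g=\eta\,\frac{e^{2\alpha M_{\max}}-1}{e^{2\alpha pM_{\max}}-1}=\eta f(-2M_{\max}).$$

**Matrices** We write $A_i$ for row $i$ of $A$, viewed as a column vector, and $|A_i|$ for its length. The operator norm is $\|A\|$, the Frobenius norm is $\|A\|_F$, and the largest absolute entry is $\|A\|_{\max}$. A *frame* is an $n\times r$ matrix $X$ with orthonormal columns. We put $P_X=XX^\top$ and $P_X^\perp=I-P_X$.

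Let $M=U\Sigma V^\top$ have rank $r$, with frames $U,V$, singular values $\sigma_1\ge\dots\ge\sigma_r>0$ and $\kappa=\sigma_1/\sigma_r$. Of the two conditions that define $(\mu_0,\mu_1)$-incoherence, we use only the first:

$$|U_i|^2,\ |V_i|^2\le\nu:=\mu_0r/n\qquad\text{for all }i.\tag{1}$$

Summing over $i$ shows that $\mu_0\ge1$.

**Sampling** The set $\Omega\subseteq[n]\times[n]$ is uniformly random of size $m$, and $q=m/n^2$. The matrix $A^\Omega$ agrees with $A$ on $\Omega$ and is zero elsewhere. The data are $\widehat M^\Omega$, where $\widehat M=M+Z$ and $Z$ is the noise. Define

$$\langle A,B\rangle_\Omega=\frac1q\sum_{(i,j)\in\Omega}A_{ij}B_{ij},\qquad\|A\|_\Omega^2=\langle A,A\rangle_\Omega .$$

### 3.2. Algorithms

We use the penalised form of OptSpace, which is the form covered by the guarantee of Keshavan et al. (2010b). It minimises $\widetilde F=F+\rho G$ over pairs of frames, where

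$$F(X,Y)=\min_{S\in\mathbb R^{r\times r}}\frac q2\|XSY^\top-\widehat M\|_\Omega^2,$$

$$G(X,Y)=\sum_{i}G_1\Big(\frac{|X_i|^2}{3\nu}\Big)+\sum_iG_1\Big(\frac{|Y_i|^2}{3\nu}\Big).$$

Here $G_1(z)=0$ for $z\le1$ and $G_1(z)=e^{(z-1)^2}-1$ for $z>1$.

> **Algorithm 1** OptSpace.
>
> 1. Trim $\widehat M^\Omega$ by zeroing each row and column with more than $2nq$ sampled entries.
> 2. Let $\widetilde X,\widetilde Y$ hold the top $r$ left and right singular vectors of the result.
> 3. If $G(\widetilde X,\widetilde Y)>0$, shorten each row longer than $\sqrt\nu$ to that length and orthonormalise the columns. Call the resulting pair $(X_0,Y_0)$.
> 4. Run gradient descent on $\widetilde F$ from $(X_0,Y_0)$, with exact or Armijo line search.
> 5. At a limit point $(X,Y)$, return $W=XSY^\top$, where $S$ attains $F(X,Y)$.

The estimate of the α-rank is $\pi(W)$.

**Discussions** We fix two conventions. First, as in the analysis of Keshavan et al., the descent starts where $G=0$. If step 3 fails to produce such a pair, any pair with $G=0$ may be used, for example $r$ columns of the discrete cosine basis. By Lemma 4, this can happen only when the noise is large.

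Second, Keshavan et al. take $\rho$ of order $m$. We require only $\rho>0$ and $\rho\ge F(X_0,Y_0)$. Taking $S=0$ shows that any $\rho\ge mM_{\max}^2$ works for empirical payoffs. In particular, $\rho=m$ works for payoffs in $[-1,1]$.

## 4. Theoretical Analysis

We begin with the effect of payoff errors on the ranking. The perturbed payoffs need not lie in $[-M_{\max},M_{\max}]$.

**Proposition 1** (Stability of α-rank)**.** *For every real $n\times n$ matrix $W$,*

$$\|\pi(W)-\pi(M)\|_\infty\le\frac{2\alpha}{ng}\|W-M\|_{\max}.$$

*Proof.* With $u=e^{-\alpha x}$, we have $f'(x)=\alpha\sum_{k<p}ku^k/(\sum_{k<p}u^k)^2$. For $k<p$, the coefficient of $u^k$ in the denominator is $k+1$, so $0\le f'\le\alpha$. Hence the chains $T$ of $M$ and $T'$ of $W$ satisfy

$$T_{ij}\ge g\quad(i\ne j),\qquad\sum_{j\ne i}|T_{ij}-T'_{ij}|\le2\alpha\|W-M\|_{\max}.$$

Let $v=\pi(W)-\pi(M)$ and $J=\{i:v_i>0\}$. Put $s=\sum_{i\in J}v_i=-\sum_{j\notin J}v_j$, so that $\|v\|_\infty\le s$. The net flow out of $J$,

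$$\Phi(x,T)=\sum_{i\in J,\ j\notin J}(x_iT_{ij}-x_jT_{ji}),$$

is bilinear and vanishes when $x$ is invariant for $T$. Therefore

$$ngs=gs(n-|J|)+gs|J|\le\Phi(v,T)=\Phi(\pi(W),T-T')\le2\alpha\|W-M\|_{\max}.\qquad\square$$

The next theorem bounds the payoff error. It is proved in Appendices A and B.

**Theorem 1** (Bounded noise)**.** *There is an absolute constant $C$ with the following property. Suppose that $M$ has rank $r$ and satisfies (1), and that*

$$m\ge C\mu_0nr\max\{\log n,\ \mu_0r,\ \kappa^4r\}.\tag{2}$$

*Then, with probability at least $1-n^{-3}$ over $\Omega$, for all $\tau\ge0$ and all $Z$ with $\|Z^\Omega\|_{\max}\le\tau$, the output of OptSpace satisfies*

$$\|W-M\|_F\le603\,\kappa^2rn\tau .$$

**Remark.** *There is no upper limit on $\tau$. At $\tau=0$ the theorem gives exact recovery of $M$, and hence of its α-rank.*

These two results yield the main theorem.

**Theorem 2** (Noisy payoff; Du et al., 2021)**.** *Let $M$ be a $(\mu_0,\mu_1)$-incoherent matrix of rank $r$, let $\mu=\max\{\mu_0,\mu_1\}$, and let $\epsilon>0$. For $(i,j)\in\Omega$, let $\widehat M_{ij}$ be the average of $K$ independent interactions, and let $W$ be the output of OptSpace on $\widehat M^\Omega$. There are absolute constants $C,C'$ such that, if*

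$$m\ge C\kappa^2n\max\{\mu_0r\log n,\ \mu^2r^2\kappa^4\}\tag{3}$$

*and*

$$K\ge\frac{2592\,M_{\max}^2\log(2mn^3)\,L^2\big(\sum_{i=1}^{n-1}\binom nii^n\big)^2C'^2\kappa^4rn^2}{\epsilon^2g^2},\tag{4}$$

*then $\|\pi(W)-\pi(M)\|_\infty\le\epsilon$ with probability at least $1-2/n^3$.*

*Proof.* Hoeffding's inequality (Hoeffding, 1963) says that a sum of independent variables, lying in intervals of lengths $\ell_k$, exceeds its mean by $u$ or more with probability at most $\exp(-2u^2/\sum_k\ell_k^2)$. Put

$$\tau=M_{\max}\sqrt{2\log(2mn^3)/K}.$$

Given $\Omega$, each sampled entry has $|Z_{ij}|>\tau$ with probability at most $1/(mn^3)$. So $\|Z^\Omega\|_{\max}\le\tau$ with probability at least $1-n^{-3}$.

Condition (3) implies (2). By Theorem 1 and Proposition 1, with probability at least $1-2n^{-3}$,

$$\|\pi(W)-\pi(M)\|_\infty\le603\cdot2\alpha\,\kappa^2r\tau/g .$$

The right side is at most $\epsilon$ as soon as

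$$K\ge\frac{2\cdot603^2\,M_{\max}^2\log(2mn^3)\,(2\alpha)^2\kappa^4r^2}{\epsilon^2g^2}.\tag{5}$$

Since $L\ge2\alpha$ and $r\le n^2$, condition (4) with $C'=17$ implies (5). $\square$

**Remark.** *The proof uses only the weaker conditions (2) and (5). For fixed $\alpha$, $p$ and $M_{\max}$, condition (5) asks for $O(\kappa^4r^2n^2\epsilon^{-2}\log n)$ interactions per pair, whereas (4) contains a factor of at least $(n-1)^{2n}$. The upper limit on $\epsilon$ in the original statement is not needed.*

## 5. Discussions

The proof uses two properties of the descent: the cost does not increase, and the limit is stationary. It therefore applies to any optimiser with these properties and the same starting point. Like the original guarantee, it relies on the penalty $G$. The variant with $\rho=0$, which is common in practice, would need another way to keep the iterates incoherent.

## References

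Absil, P.-A., Mahony, R., and Sepulchre, R. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.

Bandeira, A. S. and van Handel, R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44(4):2479–2506, 2016.

Bhojanapalli, S. and Jain, P. Universal matrix completion. In *ICML*, 2014.

Cai, J.-F., Lu, X., and You, J. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

Chen, J. and Li, X. Model-free nonconvex matrix completion: Local minima analysis and applications in memory-efficient kernel PCA. *JMLR*, 20:1–39, 2019.

Du, Y., Yan, X., Chen, X., Wang, J., and Zhang, H. Estimating α-rank from a few entries with low rank matrix completion. In *ICML*, PMLR 139, 2021.

Ge, R., Jin, C., and Zheng, Y. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. In *ICML*, 2017.

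Hariri, E. Optimal matrix completion. arXiv:2611.40571, 2026.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

Keshavan, R. H., Montanari, A., and Oh, S. Matrix completion from a few entries. *IEEE Transactions on Information Theory*, 56(6):2980–2998, 2010a.

Keshavan, R. H., Montanari, A., and Oh, S. Matrix completion from noisy entries. *JMLR*, 11:2057–2078, 2010b.

Li, Y., Liang, Y., and Risteski, A. Recovery guarantee of weighted low-rank approximation via alternating minimization. In *ICML*, 2016.

Omidshafiei, S., et al. α-rank: Multi-agent evaluation by evolution. *Scientific Reports*, 9, 2019.

Rowland, M., et al. Multiagent evaluation under incomplete information. In *NeurIPS*, 2019.

Seneta, E. Perturbation of the stationary distribution measured by ergodicity coefficients. *Advances in Applied Probability*, 20:228–230, 1988.

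Sun, R. and Luo, Z.-Q. Guaranteed matrix completion via non-convex factorization. *IEEE Transactions on Information Theory*, 62(11):6535–6579, 2016.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Yan, H., et al. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

Zilber, P. and Nadler, B. GNMR: A provable one-line algorithm for low rank matrix recovery. *SIAM Journal on Mathematics of Data Science*, 4(2), 2022. arXiv:2106.12933.

## A. Proof of Theorem 1

Put $\delta=1/100$ and $t=\sigma_r/(300\kappa\sqrt r)$. Let $\Xi_{ij}=q^{-1}\mathbf 1[(i,j)\in\Omega]-1$. The sampling error of an inner product is the symmetric bilinear form

$$\Delta(A,B)=\langle A,B\rangle_\Omega-\langle A,B\rangle=\sum_{i,j}\Xi_{ij}A_{ij}B_{ij}.$$

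**Lemma 1** (Sampling)**.** *Under (2), with probability at least $1-n^{-3}$,*

$$\text{each row and each column has at most }2nq\text{ sampled entries},\tag{6}$$

$$\max_j\Big\|\sum_i\Xi_{ij}U_iU_i^\top\Big\|\le\delta,\qquad\max_i\Big\|\sum_j\Xi_{ij}V_jV_j^\top\Big\|\le\delta,\tag{7}$$

$$\|\Xi\|\le\frac{\delta}{16\nu},\qquad\|q^{-1}M^\Omega-M\|\le t.\tag{8}$$

Lemma 1 is proved in Appendix B. The rest of this appendix is deterministic. It assumes (6)–(8) and $\|Z^\Omega\|_{\max}\le\tau$, which gives $\|Z\|_\Omega\le n\tau$.

### A.1. An isometry at every distance

Call a matrix *flat* if its rows have length at most $4\sqrt\nu$. For flat $R,R'$ and arbitrary $a,b$, all of size $n\times r$, Cauchy–Schwarz and (8) give

$$\begin{aligned}|\Delta(Ra^\top,\,bR'^\top)|&=\Big|\sum_{i,j}\Xi_{ij}\langle R_i\otimes b_i,\ a_j\otimes R'_j\rangle\Big|\\&\le\|\Xi\|\Big(\sum_i|R_i|^2|b_i|^2\Big)^{1/2}\Big(\sum_j|a_j|^2|R_j'|^2\Big)^{1/2}\le\delta\|a\|_F\|b\|_F.\end{aligned}\tag{9}$$

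**Lemma 2** (Isometry)**.** *Let $X,Y$ be frames with rows of length at most $3\sqrt\nu$, and let $S$ be any $r\times r$ matrix. Put $H=XSY^\top-M$, $h=\|H\|_F$ and $B=P_X^\perp MP_Y^\perp$. Then*

$$0.9\,h\le\|H\|_\Omega\le1.1\,h,\qquad\|B\|_\Omega^2\le\|B\|_F^2+\delta h^2 .$$

*Proof.* Say that a matrix is of *left type* if it equals $Ra^\top$ with $R$ flat and $\|a\|_F\le h$. Say that it is of *right type* if its transpose is of left type. By (9), $|\Delta|\le\delta h^2$ on any pair of opposite types. Write $H=H_1+H_2+H_3$, where

$$H_1=P_UH,\qquad H_2=P_U^\perp HP_V,\qquad H_3=P_U^\perp HP_V^\perp .$$

The matrix $H_1$ is of left type, with flat factor $U$. The matrix $H_2$ is of right type, with flat factor $V$.

The key point is that $H_3$ is of both types. Since $P_U^\perp M=0=MP_V^\perp$,

$$H_3=(P_U^\perp X)(SY^\top P_V^\perp),\qquad\|SY^\top P_V^\perp\|_F=\|HP_V^\perp\|_F\le h .$$

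The factor $P_U^\perp X=X-U(U^\top X)$ has rows of length at most $3\sqrt\nu+\sqrt\nu$. So $H_3$ is of left type, and by symmetry it is also of right type.

Thus $|\Delta(H_k,H_l)|\le\delta h^2$ for every pair $(k,l)$ other than $(1,1)$ and $(2,2)$. For these two pairs the same bound follows from (7). Indeed, with $a=H^\top U$,

$$|\Delta(H_1,H_1)|=\Big|\sum_ja_j^\top\Big(\sum_i\Xi_{ij}U_iU_i^\top\Big)a_j\Big|\le\delta h^2,$$

and likewise for $H_2$ with $V$. Adding the nine terms gives $|\Delta(H,H)|\le0.09h^2$, which implies the first claim.

Finally, $B=(P_X^\perp U)(\Sigma V^\top P_Y^\perp)$. The argument for $H_3$, with $(U,\Sigma,V)$ and $(X,S,Y)$ exchanged, shows that $B$ is of both types. Hence $\Delta(B,B)\le\delta h^2$. $\square$

### A.2. Stationary points

**Lemma 3** (One direction suffices)**.** *In the setting of Lemma 2, suppose that $(X,Y)$ is stationary for $\widetilde F$, that $S$ attains $F(X,Y)$, and that $h\le\sigma_r/5$. Then $h\le3n\tau$.*

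*Proof.* By Weyl's inequality, the least singular value of $S$ is at least $\sigma_r-h\ge4\sigma_r/5$. Move $(X,Y,S)$ along a smooth curve with initial velocity

$$\dot X=P_X^\perp MYS^{-1},\qquad\dot Y=P_Y^\perp M^\top XS^{-\top},\qquad\dot S=-X^\top HY.$$

The curve can keep $X$ and $Y$ frames, because $X^\top\dot X=Y^\top\dot Y=0$. The velocity of $W=XSY^\top$ is

$$\dot W=P_X^\perp MP_Y+P_XMP_Y^\perp+(P_XMP_Y-W)=-(H+B).$$

We first check that $\dot G\le0$. Let $E=HYS^{-1}$, so that $\|E\|\le1/4$. The matrix $Q=MYS^{-1}=X-E$ satisfies $Q=P_UQ$ and $\|Q\|\le5/4$. Hence $|Q_i|\le\frac54\sqrt\nu$. Since $\dot X=Q-X+X(X^\top E)$,

$$\langle X_i,\dot X_i\rangle\le\tfrac54\sqrt\nu\,|X_i|-\tfrac34|X_i|^2 .$$

This is negative when $|X_i|^2>3\nu$, and only such rows contribute to $\dot G$. The same holds for $Y$, so $\dot G\le0$.

Along the curve, $\frac q2\|W-\widehat M\|_\Omega^2+\rho G$ is at least $\widetilde F$, with equality at the initial point. Its derivative there therefore equals that of $\widetilde F$, which is zero. Thus

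$$\langle H-Z,\ H+B\rangle_\Omega=\rho\dot G/q\le0 .$$

Write $H-Z=(H+B)-(Z+B)$. Cauchy–Schwarz gives $\|H+B\|_\Omega\le\|Z+B\|_\Omega$, and so

$$\|H\|_\Omega\le n\tau+2\|B\|_\Omega.\tag{10}$$

It remains to bound $B$. Since $P_X^\perp M=-P_X^\perp H$ and $MP_Y^\perp=-HP_Y^\perp$,

$$\|B\|_F\le\|P_X^\perp U\|\,\|MP_Y^\perp\|_F\le(h/\sigma_r)\,h\le h/5 .$$

Lemma 2 now gives $\|B\|_\Omega\le h/4$, and turns (10) into $0.9h\le n\tau+h/2$. $\square$

### A.3. The starting point

Let $W_0=P_{X_0}MP_{Y_0}$ and $h_0=\|W_0-M\|_F$. The map $A\mapsto P_{X_0}AP_{Y_0}$ is an orthogonal projection, so $h_0\le\|M\|_F$ always holds.

**Lemma 4** (Spectral start)**.** *If $n\tau\le t$, then step 3 produces frames with $G(X_0,Y_0)=0$, and $h_0\le0.08\,\sigma_r$.*

*Proof.* By (6), nothing is trimmed. Also by (6), the absolute row and column sums of $Z^\Omega$ are at most $2nq\tau$, so $\|Z^\Omega\|\le2nq\tau$. With (8), the matrix $N=q^{-1}\widehat M^\Omega$ therefore satisfies $\|N-M\|\le3t$. It follows that

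$$\|P_{\widetilde X}^\perp M\|\le\sigma_{r+1}(N)+3t\le6t,$$

and hence

$$\theta:=\|P_U^\perp\widetilde X\|_F=\|P_{\widetilde X}^\perp U\|_F\le\frac{6t\sqrt r}{\sigma_r}=\frac1{50\kappa}.$$

The two norms agree because each has square $r-\|U^\top\widetilde X\|_F^2$.

Shortening the rows of $\widetilde X$ gives the matrix $X'$ nearest to $\widetilde X$, in Frobenius norm, among those with rows of length at most $\sqrt\nu$. One such matrix is $P_U\widetilde X$, so $\|X'-\widetilde X\|_F\le\theta$. The singular values of $X'$ are then at least $1-\theta$. Thus $X_0=X'(X'^\top X')^{-1/2}$ has rows of length at most $\sqrt\nu/(1-\theta)<\sqrt{3\nu}$. Moreover,

$$\|P_{X_0}^\perp U\|_F\le\|U-X'\widetilde X^\top U\|_F\le\|P_{\widetilde X}^\perp U\|_F+\|\widetilde X-X'\|_F\le2\theta .$$

If step 3 leaves $\widetilde X$ unchanged, then $G=0$ already and this last bound is immediate. The same argument applies to $Y_0$. Therefore

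$$h_0\le\|P_{X_0}^\perp M\|_F+\|MP_{Y_0}^\perp\|_F\le\frac{4\sigma_1}{50\kappa}=0.08\,\sigma_r.\qquad\square$$

### A.4. Completing the proof

All iterates lie in the set where $\widetilde F\le\widetilde F(X_0,Y_0)=F(X_0,Y_0)\le\rho$. There $G\le1$, so all rows have length at most $\sqrt{6\nu}<3\sqrt\nu$.

For frames with rows shorter than $3\sqrt\nu$, inequality (9) gives $\|XSY^\top\|_\Omega^2\ge(1-\delta)\|S\|_F^2$. The least squares problem for $S$ is thus nondegenerate, and $\widetilde F$ is continuously differentiable on these frames. For such a function, every limit point of gradient descent with exact or Armijo line search is stationary (Absil et al., 2008, Theorem 4.3.1). Limit points exist by compactness.

Let $W=XSY^\top$ be the output and let $h=\|W-M\|_F$. Since $F(X,Y)\le F(X_0,Y_0)$, we have $\|W-\widehat M\|_\Omega\le\|W_0-\widehat M\|_\Omega$. Applying Lemma 2 to both $W$ and $W_0$ gives $0.9h\le1.1h_0+2n\tau$. Hence

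$$h\le2h_0+3n\tau.\tag{11}$$

**Small noise.** If $n\tau\le t$, then (11) and Lemma 4 give $h\le0.17\sigma_r$. Lemma 3 yields $h\le3n\tau$.

**Large noise.** If $n\tau>t$, then $h_0\le\|M\|_F\le\sqrt r\kappa\sigma_r=300\kappa^2rt$, and (11) yields $h\le603\kappa^2rn\tau$. $\square$

**Remark.** *Theorem 2 also holds if the line search is confined to a geodesic ball of radius $\gamma=c/\kappa$ about the start, with $c\le1$ a fixed constant, as in the analysis of Keshavan et al. Replace $t$ by $\gamma t$. For small noise, (11) then gives $h\le\gamma\sigma_r/5$ on the whole sublevel set. That set lies within distance $\frac{\pi}{\sqrt2}\cdot\frac\gamma5<\frac\gamma2$ of $(U,V)$, so the constraint is inactive. The large-noise case does not use stationarity. The change costs a factor $\gamma^{-2}$ in the last term of (2) and in (5). Conditions (3) and (4) cover this with larger constants, since (3) and $m\le n^2$ force $\kappa^2r\le n$.*

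## B. Proof of Lemma 1

We first bound the norm of a random matrix with independent entries.

**Lemma 5** (after Bandeira & van Handel, 2016)**.** *Let $A$ be an $n\times n$ matrix with independent centred entries in $[-1,1]$. Suppose that the variances in each row and each column sum to at most $v$, where $v\ge\log n$. Then $\|A\|\le C_0\sqrt v$ with probability at least $1-n^{-10}$, for an absolute constant $C_0$.*

*Proof.* Put $k=\lceil\log n\rceil$ and $D=\lceil v\rceil+k\le5v$. Let $R$ be a $D\times D$ matrix whose independent entries equal $2$ with probability $1/3$ and $-1$ otherwise. These entries have mean zero, and all their higher moments are at least $1$.

Expand $\mathbb E\operatorname{tr}(AA^\top)^k$ and $\mathbb E\operatorname{tr}(RR^\top)^k$ over closed walks of length $2k$ that alternate between rows and columns. Group the walks by shape, that is, up to relabelling of rows and of columns. A shape that uses some edge exactly once contributes zero to both sums. Consider any other shape, with $s$ vertices.

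- For $A$, it contributes at most $nv^{s-1}$. Bound the absolute moment on each edge of a spanning tree by the variance, and on every other edge by $1$. Then sum over the labels from the leaves inward.
- For $R$, it contributes at least $(D-k)^s\ge v^s$, since it visits at most $k$ rows and $k$ columns.

Hence

$$\mathbb E\|A\|^{2k}\le\frac nv\,\mathbb E\operatorname{tr}(RR^\top)^k\le5n\,\mathbb E\|R\|^{2k}.$$

The unit sphere of $\mathbb R^D$ has a $1/4$-net of size at most $9^D$, and $\|R\|\le2\max x^\top Ry$ over $x,y$ in this net (Vershynin, 2018, Sections 4.2 and 4.4). Hoeffding's inequality gives $\mathbb P(\|R\|\ge u)\le81^De^{-u^2/18}$. So $\|R\|^2$ is stochastically dominated by $18(D\log81+\xi)$, where $\xi$ is a standard exponential variable. As $(\mathbb E\xi^k)^{1/k}\le k\le D$, we obtain $\mathbb E\|R\|^{2k}\le(100D)^k\le(500v)^k$. Markov's inequality finishes the proof, with $C_0^2=500e^{14}$. $\square$

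*Proof of Lemma 1.* First sample each entry independently with probability $q$. By (2),

$$nq\ge q/\nu\ge C\max\{\log n,\ \mu_0r,\ \kappa^4r\}.$$

The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives the following. If $A_1,A_2,\dots$ are finitely many independent positive semidefinite $d\times d$ matrices with $\|A_k\|\le b$ and $\sum_k\mathbb EA_k=I$, then

$$\mathbb P\Big(\Big\|\sum_kA_k-I\Big\|>\delta\Big)\le2d\,e^{-\delta^2/(3b)}.$$

Apply this in column $j$ to the matrices $q^{-1}\mathbf 1[(i,j)\in\Omega]\,U_iU_i^\top$ and to the scalars $(nq)^{-1}\mathbf 1[(i,j)\in\Omega]$, both with $b=\nu/q$. Do the same in each row, using $V$. For large $C$, a union bound gives (6) and (7) with probability at least $1-n^{-10}$.

Next apply Lemma 5 to $q\,\Xi$ with $v=nq$. Apply it also to $(M^\Omega-qM)/(\nu\sigma_1)$ with $v=q/\nu$. This is allowed because, by (1), the entries of $M$ are at most $\nu\sigma_1$ in absolute value, and its rows and columns have length at most $\sqrt\nu\,\sigma_1$. With probability at least $1-2n^{-10}$, we obtain

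$$\nu\|\Xi\|\le C_0\sqrt{\frac{\mu_0r\nu}{q}}\le\frac{C_0}{\sqrt C},\qquad\|q^{-1}M^\Omega-M\|\le C_0\sigma_1\sqrt{\frac\nu q}\le\frac{C_0}{\sqrt C}\cdot\frac{\sigma_r}{\kappa\sqrt r}.$$

For large $C$, these bounds imply (8).

Finally, condition on $|\Omega|=m$, which makes $\Omega$ uniform of that size. Since $m$ is a mode of the binomial variable $|\Omega|$, this event has probability at least $1/(n^2+1)$. The conditional failure probability is therefore at most $3(n^2+1)n^{-10}\le n^{-3}$. $\square$
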